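# OPTIMAL WEIGHTS FOR THE CENTERING AND CORRECTOR DIRECTIONS CAN TRAP THE PRIMAL-DUAL INTERIOR-POINT ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai proposed to choose the centering parameter by minimizing the duality gap over the nonnegative points of the plane spanned by the affine scaling and centering directions. We show that this search, with weights of either sign and in exact arithmetic, can fail, and that adding correctors does not cure it. For every $k$ we construct a linear program with $k+2$ equations and $O(k^2)$ variables, together with starting points arbitrarily close to the central path, on which the gap stays above $3/5$ of its initial value forever. This holds for all step lengths, even if the search space is enlarged by any directions built from componentwise operations and at most $k$ nested Newton systems. The bound is nearly sharp: with $m$ equations, $m$ nested systems always suffice to express an optimal solution. On the same family Ai's safeguarded algorithm, as printed, cycles, so its published polynomial bound needs a correction. We give a linear safeguard that restores this bound in the wide neighborhood for every such search space.

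*Mathematics subject classification:* 90C05, 90C51.
*Key words:* Linear programming, Primal-dual interior point methods, Centering parameter, Multiple correctors, Nonconvergence.

## 1. Introduction

Consider the pair of linear programs

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$,

where $A\in R^{m\times n}$ has rank $m$. We call $w=(x,s)$ a *feasible pair* if it satisfies these constraints for some $y$, and an *interior pair* if also $w>0$. Write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$ and $\mu=x^Ts/n$, and let $e$ be the vector of ones.

Primal-dual algorithms obtain their directions $\Delta w=(\Delta x,\Delta s)$ from Newton systems

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=r. \tag{1.1}$$

The right-hand side $r=-Xs$ gives the affine scaling direction $\Delta w^a$, and $r=\mu e-Xs$ gives the centering direction $\Delta w^c$. The direction with centering parameter $\gamma$ is $\Delta w(\gamma)=\gamma\Delta w^c+(1-\gamma)\Delta w^a$. Such directions are commonly combined in three ways.

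(1) The weights are prescribed by a convergence analysis, which keeps the iterates in a neighborhood of the central path ([14, 2]).

(2) Corrector directions are added with heuristic weights ([12, 7]). This is the usual practice.

(3) The weights are optimized by solving a small linear program ([6, 10, 13, 1]).

The purest form of (3) is due to Ai [1]. He computes a solution $(\sigma^*,t^*)$ of

$$\max\ t\qquad\text{s.t.}\quad w+\sigma\Delta w^c+t\Delta w^a\ge0, \tag{1.2}$$

which minimizes the gap in the plane of the two directions, and sets $\gamma^*=\sigma^*/(\sigma^*+t^*)$. He states an $O(n\log(1/\varepsilon))$ iteration bound for a version with a safeguard on $\gamma$, and reports good experiments for a version without it.

An optimal combination reduces the gap at least as much as each of its ingredients. One may therefore hope that it needs no safeguard once the search space contains enough good directions. The purpose of this paper is to show that this hope is false.

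Our main result, Theorem 3.1, concerns the exact minimization of the gap subject only to nonnegativity. It covers all search spaces that contain $\Delta w^a$ and $\Delta w^c$ and are built from componentwise operations and at most $k$ nested Newton systems. A single linear program defeats all of them. From suitable starting points, infinitely many iterations remove at most a fraction $4k/\sqrt n$ of the gap. The starting points lie on a line through the central path, and we make no claim about generic starting points or rounded arithmetic.

The closest earlier failures that we know concern one prescribed direction. Mascarenhas [11] treated affine scaling with long steps, and Cartis [4] treated a Mehrotra-type corrector. The lower bounds in [16, 5, 3] concern the speed of interior point methods rather than their convergence. On the positive side, Jiang, Kyng and Zöcklein [9] recently showed that one matrix inversion, followed by a nonlinear recentering, reduces the gap by a constant factor.

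Our construction borrows two ideas: a chain that is uncovered one link at a time, as in lower bounds for first-order methods [15], and repeated constraints, as in [5]. The new ingredient is a line along which the plane (1.2) always contains the same nonoptimal boundary point.

Section 2 constructs the linear program. Section 3 proves the main theorem and its near sharpness, gives the counterexample to the bound in [1], and supplies a repair. Section 4 displays the smallest instance.

We use the following standard fact, which holds because $\ker A$ and $\mathrm{range}\,A^T$ are orthogonal complements.

**Fact A.** *For any $x,s>0$ and any $r$, system (1.1) determines $\Delta w$ uniquely. Any two feasible pairs $(x,s)$ and $(x',s')$ satisfy*
$$x'^Ts'=s^Tx'+x^Ts'-x^Ts.$$

In particular, the gap is an affine function on feasible pairs. Following [14], for $\eta\in(0,1)$ we let $N_\infty^-(\eta)$ be the set of interior pairs with $Xs\ge(1-\eta)\mu e$.

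## 2. A Trap for the Optimal Search

We first specify which directions may be used. Given the iterates produced so far, define the *depth* of vectors in $R^n$ by three rules.

(i) The vector $e$ and the vectors $x,s$ of all these iterates have depth $0$.

(ii) If $z^1,\dots,z^l$ have depth at most $j$ and $F:R^l\to R$ is any function, then the vector with entries $F(z^1_i,\dots,z^l_i)$ has depth at most $j$.

(iii) If $\xi>0$, $\zeta>0$ and $r$ have depth at most $j$, then the solution $\Delta x,\Delta s$ of (1.1), with $(\xi,\zeta)$ in place of $(x,s)$, has depth at most $j+1$.

A pair has depth at most $j$ if both of its parts do. The function $F$ may be chosen with full knowledge of the problem, so it may involve norms, step lengths or other scalars. The number of systems solved is not limited, only their nesting. Rule (iii) permits new factorizations.

For example, $\Delta w^a$, $\Delta w^c$ and the directions of [2] have depth at most $1$. Mehrotra's corrector has depth at most $2$, and each further corrector of Gondzio adds at most one. The displacement produced by $j$ Newton steps of a standard feasible path-following method has depth at most $j$.

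**The linear program.** Fix integers $k\ge1$ and $h\ge2$, and set

$$g=kh+1,\qquad N=2g^2,\qquad n=N(h^2+1),\qquad \delta=\frac{2N}{n}=\frac2{h^2+1}.$$

Since $g^2\le k^2(h+1)^2\le2k^2(h^2+1)$, we have $n\le16k^2/\delta^2$. Hence

$$\delta\le\min\{2/5,\ 4k/\sqrt n\}. \tag{2.1}$$

Split the indices into $T=\{1,\dots,N\}$ and two sets $B_1,B_2$ of size $h^2g^2$ each. Put $B=B_1\cup B_2$ and $T_j=\{2j+1,\dots,N\}$. Let $e_i$ be the $i$-th unit vector and $e_J$ the indicator vector of a set $J$. Define

$$p=-e_T-\frac{e_{B_1}-e_{B_2}}h,\qquad q=-e_T+\frac{e_{B_1}-e_{B_2}}h,\qquad u_0=-\frac{e_B}{hg},$$

$$u_j=e_{2j-1}+e_{2j}-\frac{2\,e_{T_j}}{N-2j}\quad(1\le j\le k),\qquad v_j=e_{2j+1}-e_{2j+2}\quad(0\le j\le k).$$

These vectors are mutually orthogonal. Indeed, $p^Tq=N-2g^2=0$ and $p^Tu_0=q^Tu_0=0$. The vectors $v_0,u_1,v_1,u_2,\dots$ are supported in $T$ and have sum zero, so they are orthogonal to $p,q,u_0$. Each vector in this list is constant on the support of every later one, except for the pairs $v_{j-1},u_j$, which are orthogonal by inspection.

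For $0\le j\le k$ put

$$\nu_j=\|u_j\|^2/2\ge1,\qquad \ell_j=u_j+v_j,\qquad a_j=u_j-\nu_jv_j.$$

Then $\ell_j^Ta_j=0$. Let $P(k,h)$ be the problem in which

$$A\ \text{ has the rows }\ q^T,a_0^T,\dots,a_k^T,\qquad b=Ae,\qquad c=e.$$

It has $m=k+2$ equations, and its data are rational numbers with $O(\log n)$ bits. By construction,

$$p,\ell_0,\dots,\ell_k\in\ker A,\qquad q,a_0,\dots,a_k\in\mathrm{range}\,A^T. \tag{2.2}$$

The pair $(e,e)$ is feasible and lies on the central path. By Fact A, every feasible pair has gap

$$x^Ts=e^Tx+e^Ts-n. \tag{2.3}$$

Now consider the line

$$w(\lambda)=\big(e+(1-\lambda)p,\ e+(1-\lambda)q\big).$$

Its entries are $\lambda$ on $T$ and $1\pm(1-\lambda)/h$ on $B$. Thus $w(\lambda)$ is an interior pair exactly when $0<\lambda<1+h$. Since $e^Tp=e^Tq=-N$, its gap is $n\mu(\lambda)$, where

$$\mu(\lambda)=1-\delta+\delta\lambda. \tag{2.4}$$

The endpoint $\hat w=(\hat x,\hat s)=w(0)$ is feasible, and both $\hat x$ and $\hat s$ vanish on $T$. Its gap is $(1-\delta)n>0$, so it is not optimal.

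For $0\le j\le k$, let $V_j$ be the space of vectors that are constant on each of $B_1$, $B_2$ and $T_j$. It has dimension $2j+3$, so $p,q,u_0,\dots,u_j,v_0,\dots,v_{j-1}$ is a basis of it. Consequently

$$W_j:=V_j+\mathrm{span}\{v_j\}=\mathrm{span}\{p,\ell_0,\dots,\ell_j\}\oplus\mathrm{span}\{q,a_0,\dots,a_j\}. \tag{2.5}$$

**Lemma 2.1.** *Suppose that all iterates so far lie on the line $w(\lambda)$. Then, for $0\le j\le k$, every vector of depth at most $j$ belongs to $V_j$.*

*Proof.* The vectors in rule (i) lie in $V_0$, and rule (ii) preserves each $V_j$.

For rule (iii), let $j<k$ and $\xi,\zeta,r\in V_j$ with $\xi,\zeta>0$. Componentwise multiplication by $\xi$ or $\zeta$ preserves $V_j$. It sends $v_j$ to a multiple of itself, because $v_j$ is supported in $T_j$. Hence it preserves $W_j$. Therefore the map

$$(\Delta x,\Delta s)\mapsto\mathrm{diag}(\zeta)\Delta x+\mathrm{diag}(\xi)\Delta s$$

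sends the product of the two summands in (2.5) into $W_j$. It is injective by (2.2) and Fact A, and so it is onto by a count of dimensions. Since $r\in W_j$, the unique solution of the Newton system has $\Delta x,\Delta s\in W_j\subset V_{j+1}$. ∎

**Lemma 2.2.** *Among all feasible pairs with $x,s\in V_k$, the pair $\hat w$ is the unique minimizer of the gap.*

*Proof.* Let $(x,s)$ be such a pair, and let $z$ be either $x-\hat x$ or $s-\hat s$. By (2.3) it suffices to prove that $e^Tz>0$ unless $z=0$.

Since $z$ is constant on $T_k$, it is orthogonal to $v_k$. By (2.2) it is orthogonal to $a_k$ in the primal case and to $\ell_k$ in the dual case. In both cases it is orthogonal to $u_k$, so $z\in W_{k-1}$. By (2.2) and (2.5),

$$z=-\beta p+\sum_{j=0}^{k-1}\kappa_j\ell_j\qquad\text{or}\qquad z=-\beta q+\sum_{j=0}^{k-1}\kappa_ja_j,$$

respectively. Put $\kappa_k=0$, and let $\tau_j$ be the mean of $z$ over $T_j$. Then $\tau_0=\beta$. Since $z\ge0$ on $T$, we have $\beta\ge0$ and

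$$0\le\tau_j\le\frac{N\beta}{N-2k}\qquad(0\le j<k).$$

Fix $j<k$. The vectors $p,q,u_0,\dots,u_j,v_0,\dots,v_{j-1}$ are constant on $T_j$. The remaining vectors $v_j,u_{j+1},v_{j+1},\dots$ have sum zero over $T_j$, and among them only $v_j$ and $u_{j+1}$ are nonzero at the indices $2j+1,2j+2$. The entries of $z$ at these two indices are therefore

$$\tau_j+\kappa_{j+1}\pm\nu\kappa_j,$$

where $\nu=1$ in the primal case and $\nu=\nu_j\ge1$ in the dual case. Both entries are nonnegative, so $|\kappa_j|\le\tau_j+\kappa_{j+1}$. Backward induction gives

$$|\kappa_j|\le\frac{kN\beta}{N-2k}\qquad(0\le j<k).$$

If $\beta=0$, then $z=0$. Otherwise, using $e^Tu_0=-2hg$,

$$e^Tz=N\beta-2hg\,\kappa_0\ge N\beta\left(1-\frac{2khg}{N-2k}\right)>0,$$

because $N-2k=2khg+2(g-k)$ and $g>k$. ∎

Lemmas 2.1 and 2.2 show that no admissible search finds a better point than $\hat w$. The next lemma shows that the search always finds $\hat w$ itself.

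**Lemma 2.3.** *Let $0<\lambda<1+h$ and $\lambda\ne1$. At $w=w(\lambda)$ the directions $\Delta w^a$ and $\Delta w^c$ are linearly independent, and*

$$\hat w-w=\sigma\Delta w^c+t\Delta w^a,$$

*where*

$$t=\frac{\lambda\delta}{\mu(\lambda)},\qquad \sigma+t=\frac{\lambda(\delta-2\lambda)}{(1-\lambda)(1+\lambda-\delta)}. \tag{2.6}$$

*Proof.* The products $x_is_i$ equal $\lambda^2$ on $T$ and $1-(1-\lambda)^2/h^2$ on $B$. Thus

$$Xs=\mu e-\varphi f,\qquad f=e_T-e_B/h^2,\qquad \varphi=\mu-\lambda^2=(1-\lambda)(1+\lambda-\delta)\ne0.$$

The right-hand sides of $\Delta w^c$ and $\Delta w^a$ in (1.1) are $\varphi f$ and $-\mu e+\varphi f$, which are independent. The direction $\hat w-w=\lambda(p,q)=-\lambda w'(\lambda)$ solves (1.1) with

$$r=-\lambda\frac{d}{d\lambda}(Xs)=-\lambda\delta\,e+\lambda(\delta-2\lambda)f.$$

For the values (2.6), this equals $\sigma\varphi f+t(-\mu e+\varphi f)$. Fact A completes the proof. ∎

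## 3. Algorithms

The following scheme extends the search (1.2) to any number of directions.

**Algorithm G (optimal search of depth $k$).**

Step 0: Take an interior pair $w^0$ and set $j:=0$.

Step 1: Choose a linear space $\mathcal S_j\subset\ker A\times\mathrm{range}\,A^T$ of directions of depth at most $k$. It must contain the directions $\Delta w^a$ and $\Delta w^c$ at $w^j$.

Step 2: Find $\Delta w\in\mathcal S_j$ that minimizes the gap of $w^j+\Delta w$ subject to $w^j+\Delta w\ge0$.

Step 3: Choose any $\alpha_j\in[0,1)$ and set $w^{j+1}=w^j+\alpha_j\Delta w$.

Step 4: Increase $j$ by one and go to Step 1.

By Fact A, Step 2 is a feasible linear program whose objective is bounded below, so it has a solution. The space $\mathcal S_j$ may give different weights to the primal and dual parts of a direction. It may also contain all earlier steps and all earlier spaces $\mathcal S_i$. Step 3 covers a fixed fraction of the step to the boundary, a neighborhood rule, or a line search on any merit function.

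**Theorem 3.1.** *Let $k\ge1$, $h\ge2$ and $\lambda_0\in(0,1)$. Apply Algorithm G of depth $k$ to $P(k,h)$ from $w^0=w(\lambda_0)$, in exact arithmetic. For all choices in Steps 1 and 3, Step 2 gives $w^j+\Delta w=\hat w$ in every iteration, and*

$$(x^j)^Ts^j>(1-\delta)\,(x^0)^Ts^0\ge\max\left\{\frac35,\ 1-\frac{4k}{\sqrt n}\right\}(x^0)^Ts^0\qquad\text{for all }j.$$

*If $\sum_j\alpha_j=\infty$, the iterates converge to the nonoptimal pair $\hat w$.*

*Proof.* Suppose that $w^i=w(\lambda_i)$ with $\lambda_i\in(0,1)$ for all $i\le j$. By Lemma 2.1, $w^j+\mathcal S_j\subset V_k\times V_k$. By Lemma 2.3, $\hat w\in w^j+\mathcal S_j$. By Lemma 2.2, $\hat w$ is the unique best point in Step 2. Hence $w^{j+1}=w(\lambda_{j+1})$ with

$$\lambda_{j+1}=(1-\alpha_j)\lambda_j\in(0,1).$$

By (2.4), every gap lies strictly between $(1-\delta)n$ and $n$. The inequalities follow from this and (2.1). Finally, $\lambda_j\to0$ when $\sum_j\alpha_j=\infty$. ∎

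As $\lambda_0\to1$, the starting point tends to the central pair $(e,e)$. For $h=2$ the problem has $n=10(2k+1)^2$ variables. Further rows orthogonal to $W_k$ may be appended to $A$, keeping $b=Ae$, because the proofs use only (2.2). So the repeated columns of $A$ are not essential.

For instance, in every iteration one may run $k$ Newton steps of a polynomial path-following method and add all the resulting displacements to the search space. The optimal combination still never approaches an optimal solution.

For every $m\ge3$, Theorem 3.1 defeats depth $m-2$ with $m$ equations. This cannot be raised to depth $m$. The averaging argument in the next proof is the one used for colour refinement of linear programs in [8].

**Theorem 3.2.** *For any problem with $m$ equations and any interior iterate $w$, some optimal pair has depth at most $m$. Hence Algorithm G of depth $m$, with the largest admissible $\mathcal S_j$, multiplies the gap by $1-\alpha_j$ in iteration $j$.*

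*Proof.* Let $D=X^{1/2}S^{-1/2}$, and let $\Pi$ be the orthogonal projection onto $\mathrm{range}(DA^T)$. Solving (1.1) with $r=(XS)^{1/2}z$ gives $D\Delta s=\Pi z$.

Put $U_{-1}=\{0\}$, and let $U_0$ consist of all componentwise functions of $x$ and $s$. For $j\ge0$, let $U_{j+1}$ consist of all componentwise functions of vectors in $U_j\cup\Pi U_j$. For $j\ge0$, the vectors in $U_j$ have depth at most $j$, and $U_j$ is the space of vectors that are constant on the classes of some partition of the indices.

The $m+2$ nested spaces $\Pi U_{-1}\subset\dots\subset\Pi U_m$ lie in a space of dimension $m$. So for some $j$ with $0\le j\le m$,

$$\Pi U_j=\Pi U_{j-1}\subset U_j.$$

Let $E$ be the orthogonal projection onto $U_j$, which averages over the classes. The symmetric matrices $\Pi$ and $D$ leave $U_j$ invariant, so they commute with $E$. Hence $E$ preserves $\ker A=D\ker\Pi$ and $\mathrm{range}\,A^T=D^{-1}\mathrm{range}\,\Pi$. It also preserves nonnegativity and fixes $x$ and $s$.

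If $(x^*,s^*)$ is optimal, then $(Ex^*,Es^*)$ is therefore feasible. By Fact A its gap is $s^Tx^*+x^Ts^*-x^Ts=0$. ∎

Theorem 3.2 only locates the threshold, since its subproblem may be as large as the original problem.

We now turn to Algorithm 1 of [1], which has parameters $\eta,\underline\gamma\in(0,1)$ with $\underline\gamma\le2(1-\eta)$. It solves (1.2) and takes

$$\gamma=\begin{cases}\underline\gamma,&\text{if }\sigma^*+t^*=0\text{ or }\gamma^*\le\underline\gamma,\\ \gamma^*,&\text{otherwise.}\end{cases}$$

It then moves forward along $\Delta w(\gamma)$ as far as the whole step stays in $N^-_\infty(\eta)$. Theorem 3.2 of [1] asserts that the gap falls to $\varepsilon$ within $O(n\log((x^0)^Ts^0/\varepsilon))$ iterations. The experiments in [1] drop the safeguard, which we read as $\gamma=\gamma^*$, and take $0.996$ of the step to the boundary.

**Theorem 3.3.** *The following hold for $P(1,h)$ in exact arithmetic.*

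*(a) Given $\eta$ and $\underline\gamma$, let $h$ be so large that $\delta^2\le1-\eta$ and $\delta h\le1-\underline\gamma$. From every $w(\lambda_0)\in N_\infty^-(\eta)$ with $\lambda_0\ne1$, Algorithm 1 of [1], as printed, enters a cycle of length two.*

*(b) Take $\gamma=\gamma^*$ and any fixed fraction $\alpha\in(0,1)$ of the step to the boundary. From every $w(\lambda_0)$ with $0<\lambda_0<\delta/2$, the iterates converge to the nonoptimal pair $\hat w$.*

*Proof.* Consider an interior pair $w=w(\lambda)$ with $\lambda\ne1$. By Lemmas 2.1–2.3, the unique solution of (1.2) is given by (2.6). Put $\theta^*=\sigma^*+t^*$. If $\theta^*\ne0$, then

$$\gamma^*=1-t^*/\theta^*,\qquad \Delta w(\gamma^*)=(\hat w-w)/\theta^*. \tag{3.1}$$

(a) On $(0,1]$, the ratio $\min_ix_is_i/\mu$ equals $\lambda^2/\mu(\lambda)$ and increases from $0$ to $1$. On $[1,1+h)$ it equals $(1-(\lambda-1)^2/h^2)/\mu(\lambda)$ and decreases from $1$ to $0$. So the line meets $N_\infty^-(\eta)$ in an interval $[\lambda_-,\lambda_+]$ with $0<\lambda_-<1<\lambda_+<1+h$. Moreover,

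$$\lambda_-^2=(1-\eta)\mu(\lambda_-)\ge\tfrac35\delta^2,$$

so $\lambda_->\delta/2$. There are two cases.

(1) If $\lambda_-\le\lambda<1$, then $\theta^*<0$ and $\gamma^*>1$. The safeguard is not invoked. By (3.1) the direction points along the line away from $\hat w$, so the next iterate is $w(\lambda_+)$.

(2) If $1<\lambda\le\lambda_+$, then $\theta^*>0$ and

$$1-\gamma^*=\frac{\delta(\lambda-1)(1+\lambda-\delta)}{\mu(\lambda)(2\lambda-\delta)}<\delta h\le1-\underline\gamma.$$

Again the safeguard is not invoked. The direction points toward $\hat w$, so the next iterate is $w(\lambda_-)$.

(b) For $\lambda<\delta/2$ we have $\theta^*>0$, so the direction points toward $\hat w$. Both the primal and the dual part reach the boundary exactly at $\hat w$. The next iterate is therefore $w((1-\alpha)\lambda)$. ∎

The analysis in [1] tacitly assumes $\gamma^*<1$, which fails in case (1). Sending the case $\sigma^*+t^*<0$ to the safeguard removes this cycle.

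In a larger search space the centering parameter is no longer defined, but a safeguard can be placed on the right-hand side instead. For a direction $\Delta w$ at $w$, put $r=S\Delta x+X\Delta s$ and $t=-e^Tr/(n\mu)$. The gap of $w+\alpha\Delta w$ is then $(1-\alpha t)n\mu$. We impose the linear inequalities

$$r_i\ge t\mu\qquad\text{for all }i\text{ with }x_is_i\le(1-\eta/2)\mu. \tag{3.2}$$

The proof below adapts Ai's damping argument [1, Lemma 3.1].

**Theorem 3.4.** *Let $w^0\in N_\infty^-(\eta)$, and add (3.2) to Step 2 of Algorithm G. Then every step $\alpha_j\le\eta t/4$ stays in $N_\infty^-(\eta)$. If Step 3 always chooses some $\alpha_j\ge\eta t/4$ with $w^{j+1}\in N_\infty^-(\eta)$, then for all choices in Step 1,*

$$\mu_{j+1}\le\left(1-\frac{\eta^3(1-\eta)^2}{196\,n}\right)\mu_j.$$

*Proof.* Let $w\in N_\infty^-(\eta)$. Write $\pi_i=x_is_i$, and let $I$ be the index set in (3.2). Consider the direction $\sigma_0\Delta w^c+t_0\Delta w^a$ with

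$$t_0=\frac{\eta(1-\eta)}{7\sqrt n},\qquad\sigma_0=\frac{4t_0}\eta.$$

It has $t=t_0$, and $r_i=\sigma_0(\mu-\pi_i)-t_0\pi_i\ge t_0\mu$ for $i\in I$. Since $\Delta x^T\Delta s=0$,

$$\sum_i\pi_i\left[\Big(\frac{\Delta x_i}{x_i}\Big)^2+\Big(\frac{\Delta s_i}{s_i}\Big)^2\right]=\sum_i\frac{r_i^2}{\pi_i}\le n\mu\left[\frac{\sigma_0^2}{1-\eta}+(\sigma_0+t_0)^2\right]\le\frac{41}{49}(1-\eta)\mu<\min_i\pi_i.$$

So this direction is feasible in Step 2, and the optimal direction has $t_0\le t\le1$.

For the optimal direction, $w+\Delta w\ge0$ gives $\Delta x_i\Delta s_i\ge-\pi_i-r_i$. Let $0\le\alpha\le\eta t/4$. For $i\in I$, the new product is at least

$$(1-\alpha^2)\pi_i+\alpha(1-\alpha)r_i\ge\pi_i+\alpha\mu\big((1-\alpha)t-\alpha\big)\ge\pi_i.$$

For $i\notin I$, the inequality $w+\alpha\Delta w\ge(1-\alpha)w$ shows that it is at least

$$(1-\alpha)^2\pi_i\ge(1-\eta/2)^2\mu\ge(1-\eta)\mu.$$

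Since the gap does not increase, the new pair lies in $N_\infty^-(\eta)$. Finally, a step $\alpha_j\ge\eta t/4$ multiplies the gap by at most $1-\eta t_0^2/4$. ∎

## 4. A Numerical Example

The problem $P(1,2)$ has $n=90$, $m=3$, $c=e$ and $\delta=2/5$. Table 1 shows its equations, scaled to integers. All numbers in this section come from the exact formulas above.

Table 1: The constraints of $P(1,2)$

| Column | 1 | 2 | 3 | 4 | 5–18 | 19–54 | 55–90 | $b$ |
|---|---|---|---|---|---|---|---|---|
| $-2q$ | 2 | 2 | 2 | 2 | 2 | −1 | 1 | 36 |
| $-6a_0$ | 6 | −6 | 0 | 0 | 0 | 1 | 1 | 72 |
| $8a_1$ | 8 | 8 | −10 | 8 | −1 | 0 | 0 | 0 |

The gap at $w(\lambda)$ is $54+36\lambda$. At $w(1/6)$ the smallest product is $\mu/24$, and (1.2) gives $t^*=1/10$, $\sigma^*=-19/230$ and $\gamma^*=-19/4$. Table 2 shows the run from this point with $\gamma=\gamma^*$ and step fraction $0.996$.

The table also shows Algorithm 1 of [1] with $\eta=11/16$ and any $\underline\gamma\le1/5$, started at $w(1/2)$. Here $\lambda_-=1/2$ and $\lambda_+=3(1+\sqrt5)/4$.

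Table 2: Duality gaps on $P(1,2)$

| Iteration | 0 | 1 | 2 | Behavior |
|---|---|---|---|---|
| $\gamma=\gamma^*$, fraction 0.996 | 60 | 54.024 | 54.000096 | tends to 54 |
| Algorithm 1 of [1] | 72 | $81+27\sqrt5$ | 72 | period two |

The trap relies on a negative weight for $\Delta w^c$, which (1.2) permits, and on exact equalities between coordinates. Theorem 3.1 therefore does not cover searches that restrict the weights or put centrality conditions into the subproblem. Nor does it cover directions that distinguish equal coordinates by their indices or by randomization.
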